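# Two Inequalities about the Victim Suffice to Analyze Single-Agent Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit utility poisoning in strongly monotone games with bandit feedback. Yao, Cheng, Wei and Xu (2025) showed that corrupting one agent's observations, with a sublinear budget, moves any polynomially convergent learning dynamics away from the Nash equilibrium (NE). We give a short proof of this theorem from two elementary inequalities about the victim. The first compares one directional derivative at three points. The second bounds the corruption by the distance to the new equilibrium. No best response mapping is differentiated, and no tail bound is used. The proof recovers the original deviation bound and budget constant. It also lowers the budget from $\mathcal O(T^{1-p\alpha/(p+1)})$ to $\mathcal O(T^{1-\alpha})$ for dynamics converging at rate $t^{-\alpha}$ in $p$-th mean, when $p\ge1$ and $\alpha<1$.

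## 1 Introduction

Agents who learn from their own payoffs can reach an equilibrium without knowing the game they play. In strongly monotone games, several multi-agent learning (MAL) algorithms do so at a polynomial rate (Bravo et al., 2018; Ba et al., 2024). These guarantees depend on every agent seeing her true payoffs. Yao et al. (2025) designed the Single-agent Utility Shifting Attack (SUSA), which alters the payoffs of one victim. Their main theorem states that SUSA displaces the limit of the whole system by a constant distance at sublinear cost.

Their proof has two long parts. For the displacement, it writes both equilibria as solutions of best response systems, differentiates all $n$ best responses by the implicit function theorem, and factors the resulting Jacobian through the game Hessian. For the cost, it splits the corruption into three terms and derives a Lipschitz estimate for each. It then separates good and bad events by Chebyshev's inequality and optimizes the threshold between them.

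We show that each part can be replaced by one inequality about the victim. We make three contributions: (1) We give a self-contained proof of the theorem from first-order optimality, the scalar mean value theorem and Jensen's inequality. It covers the many-victim version as well. (2) The same argument yields a smaller budget exponent, which matches the lower bound reported by Yao et al. (3) We make explicit two conventions of the original proof, concerning boundary best responses and the initial rounds, and show that the statement is false without them.

**Related Work.** The attack and the theorem are due to Yao et al. (2025), and theirs is the only earlier proof we know. We keep two of their ideas: the corrupted game stays strongly monotone, and the corruption vanishes at the victim's corrupted best response. Our Lemma 1 is their Lemma 1, with their argument condensed. What is new here is the proof of the two conclusions. The principle of paying nothing once the learners behave as intended appears earlier in attacks on bandits (Jun et al., 2018; Liu & Shroff, 2019) and in game redesign (Ma et al., 2021).

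Combining optimality conditions with strong monotonicity is standard in the sensitivity analysis of variational inequalities (Dafermos, 1988; Parise & Ozdaglar, 2019). There it bounds the movement of a solution from above, whereas we need a bound from below. Tang et al. (2026) also shift the equilibrium of bandit learners in strongly monotone games, using correlated exploration instead of corrupted payoffs.

## 2 Preliminaries

In a game $\mathcal G$, each agent $i\in[n]$ chooses $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$ and receives utility $u_i(x)\in[0,1]$, where $x=(x_i,x_{-i})\in\mathcal X=\prod_i\mathcal X_i$. An NE is a profile at which every agent maximizes her utility given the other actions.

Let $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_n)$. The field $v$ is continuously differentiable, and its Jacobian is the *game Hessian* $H_{\mathcal G}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

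### 2.1 Monotone Games

**Definition 1 (Strong monotonicity).** A game is *$\beta$-strongly monotone*, with $\beta>0$, if
$$\langle v(x')-v(x),\,x'-x\rangle\le-\beta\|x'-x\|^2\qquad\text{for all }x,x'\in\mathcal X.\tag{1}$$

Such a game has exactly one NE (Rosen, 1965). Each $u_k$ is strictly concave in $x_k$, so the best response $BR_k(x_{-k})=\arg\max_{w\in\mathcal X_k}u_k(w,x_{-k})$ is unique.

Fix a victim $k$ and a shift $\delta\in\mathbb R^{d_k}$. The case $\delta=0$ is trivial, so we take $\delta\ne0$. Following Yao et al., we extend $u_k$ concavely in its own variable so that it can be evaluated at shifted actions. As in their proof, the range, differentiability and Lipschitz constant of $u_k$ refer to this extension.

**Definition 2 (Second-order smoothness).** The utility $u_k$ is *second-order $L$-smooth* for the shift $\delta$ if the map $x\mapsto v_k(x_k+\delta,x_{-k})-v_k(x)$ is $L\|\delta\|$-Lipschitz on $\mathcal X$.

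### 2.2 Learning Dynamics under Bandit Feedback

At round $t$ the agents play $x^{(t)}\in\mathcal X$, and each observes only her own utility.

**Definition 3 ($(\alpha,p)$-MAL dynamics).** Let $\alpha,p>0$. A learning dynamics is *$(\alpha,p)$-MAL* if, when it is run on a strongly monotone game with NE $y$, there are constants $C>0$ and $T_0\ge0$ such that
$$\mathbb E\|x^{(t)}-y\|^p\le C^p\,t^{-p\alpha}\qquad\text{for all }t>T_0.\tag{2}$$

As in the original proof, this guarantee is applied to the corrupted game defined below, and $C,T_0$ denote the constants for that game.

## 3 Vulnerability of MAL to Utility Shifting

This section states the results and explains the argument. The complete proofs are in Appendix B.

### 3.1 Poisoning a Single Agent

**Definition 4 (SUSA; Yao et al., 2025).** The adversary forms the corrupted utility
$$\tilde u_k(x)=u_k(x_k+\delta,x_{-k})+\Delta(x_{-k}),\tag{3}$$
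where
$$\Delta(x_{-k})=u_k\big(BR_k(x_{-k})-\delta,\,x_{-k}\big)-u_k\big(BR_k(x_{-k}),\,x_{-k}\big).$$
At round $t$ it adds $c_t=\tilde u_k(x^{(t)})-u_k(x^{(t)})$ to the victim's observation. The *corrupted game* $\tilde{\mathcal G}$ is $\mathcal G$ with $u_k$ replaced by $\tilde u_k$.

**Lemma 1.** *If $\mathcal G$ is $\beta$-strongly monotone, $u_k$ is second-order $L$-smooth and $L\|\delta\|<\beta$, then $\tilde{\mathcal G}$ is $(\beta-L\|\delta\|)$-strongly monotone.*

In particular, the victim has a unique best response $\widetilde{BR}_k$ in $\tilde{\mathcal G}$. Yao et al. work throughout with the identity
$$\widetilde{BR}_k(x_{-k})=BR_k(x_{-k})-\delta,\tag{S}$$
which says that the boundary of $\mathcal X_k$ does not obstruct the shift. They state it in the discussion after their Theorem 1 and use it for both conclusions, in their Eqs. (31) and (37). It holds, for example, when $BR_k(x_{-k})$ is interior and $BR_k(x_{-k})-\delta$ is feasible, since an interior maximizer also maximizes the concave extension. We need (S) only at the two equilibria.

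**Theorem 1.** *Let $\mathcal G$ be $\beta$-strongly monotone with NE $x^*$. Suppose that $u_k$ is second-order $L$-smooth and $L_1$-Lipschitz in $x_k$, that $BR_k$ is $L_2$-Lipschitz, and that $L\|\delta\|<\beta$. Then under SUSA every $(\alpha,p)$-MAL dynamics converges, in the sense of (2), to the NE $\tilde x^*$ of $\tilde{\mathcal G}$. With (S) at $x^*_{-k}$ and $\tilde x^*_{-k}$, the following hold.*

1. ***[Equilibrium Shift]*** *Writing $[x^*,\tilde x^*]$ for the segment between the equilibria,*
$$\|\tilde x^*-x^*\|\ \ge\ \frac{\beta\|\delta\|}{\sup\{\|H_{\mathcal G}(x)\|:x\in[x^*,\tilde x^*]\}}.\tag{4}$$

2. ***[Sublinear Budget]*** *Let $K=2L_1(1+L_2)$. For every $0<s\le\min\{1,p\}$ and every $T\ge1$,*
$$\mathbb E\sum_{t=1}^T|c_t|\ \le\ 2T_0+2^{1-s}(KC)^s\sum_{t=1}^Tt^{-s\alpha}.\tag{5}$$
*In particular, with $\theta=\frac{p\alpha}{p+1}$ and $C_0=CL_1(4L_2+5)+2$, the bound*
$$\mathbb E\sum_{t=1}^T|c_t|\ \le\ C_0\,T^{1-\theta}\tag{6}$$
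*holds for all sufficiently large $T$ whenever $\theta<1$. It holds for every $T\ge1$ if $T_0=0$ and $\alpha\le\frac12$.*

Eqs. (4) and (6) are Eqs. (10) and (11) of Yao et al., with the same constants.

**Remark 1.** The original statement lists neither (S) nor any restriction on $T$ or $\theta$. Its proof uses (S), applies (2) from the first round, and sums $t^{-\theta}$ to $T^{1-\theta}$. Appendix A shows that the qualifications are necessary. Without (S), both conclusions can fail. With (S), Eq. (6) can still fail at early horizons, and at all large horizons if $\theta\ge1$. One can always arrange $T_0=0$ by enlarging $C$ to $\max\{C,\operatorname{diam}(\mathcal X)\,T_0^\alpha\}$, and both algorithms studied by Yao et al. have $\alpha\le\frac14$.

For the shift, we follow the victim's true marginal utility in the direction $\delta$, namely $g(x)=\langle v_k(x),\delta\rangle$. At $x^*$ she gains nothing by moving in this direction. At $\tilde x^*$ she is exactly $\delta$ short of her true best response, so strong monotonicity gives
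$$g(\tilde x^*)-g(x^*)\ \ge\ \beta\|\delta\|^2.\tag{7}$$
The Hessian limits how fast $g$ can change, and (4) follows.

For the budget, the four terms in $\tilde u_k-u_k$ form two pairs. In each pair, the arguments differ by the victim's distance from her shifted best response. This gives
$$|\tilde u_k(x)-u_k(x)|\ \le\ \min\{2,\ K\|x-\tilde x^*\|\}\qquad\text{for all }x\in\mathcal X,\tag{8}$$
and (5) follows by taking expectations.

### 3.2 Poisoning Many Agents

Each of (7) and (8) concerns one victim at a time. We therefore also obtain the many-victim form of the theorem, which is Theorem 3 of Yao et al.

**Proposition 1.** *Suppose SUSA is applied to each agent $k$ in a set $\mathcal V$, with shift $\delta_k$. Put $\delta=(\delta_1,\dots,\delta_n)$, where $\delta_i=0$ for $i\notin\mathcal V$. If $L\|\delta\|<\beta$ and every victim satisfies the hypotheses of Theorem 1, then the dynamics converges to the NE $\tilde x^*$ of the corrupted game and (4) holds. Part 2 of Theorem 1 holds for each victim, so the bounds on the total budget are multiplied by $|\mathcal V|$.*

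## 4 A Sharper Trade-Off Between Efficiency and Robustness

The original exponent corresponds to $s=p/(p+1)$ in (5). For $p\ge1$ we may take $s=1$ instead. Using $\sum_{t\le T}t^{-\alpha}\le T^{1-\alpha}/(1-\alpha)$ gives the following.

**Corollary 1.** *In the setting of Theorem 1, if $p\ge1$ and $\alpha<1$, then for every $T\ge1$,*
$$\mathbb E\sum_{t=1}^T|c_t|\ \le\ 2T_0+\frac{2CL_1(1+L_2)}{1-\alpha}\,T^{1-\alpha}.$$

For $p=2$ and $0<\alpha\le\frac14$, Yao et al. (2025, Corollary 1) place the critical budget exponents of both the attacker and the defender between $1-\alpha$ and $1-\frac{2\alpha}{3}$, and leave the gap open. Corollary 1 lowers the upper end to $1-\alpha$. Granting their lower bound, the two ends meet, and SUSA already has the optimal exponent. We do not reprove that lower bound, and none of our proofs uses it.

## 5 Discussion

The proof separates the roles of the hypotheses. Second-order smoothness and the condition $L\|\delta\|<\beta$ serve only to make the learners converge in the corrupted game. After that, both estimates use only the victim's utility, and the other agents' best responses may be nonsmooth or lie on the boundary. The attack still requires knowledge of the victim's utility. Whether the exponent $1-\alpha$ is attainable by an adversary who must learn that utility is a natural next question.

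# Appendix

## A Examples for Remark 1

These examples are not used in the proofs. Take scalar actions, $u_i(x)=1-x_i^2/4$ and $\delta=1$, and extend $u_k$ to $[-2,2]$ by the same formula. In both examples $\beta=\frac12$, $L=0$, $L_1=1$, $L_2=0$, $BR_k\equiv0$ and $x^*=0$. Definition 4 gives
$$\tilde u_k(x)=\frac{3-(x_k+1)^2}{4},\qquad \tilde u_k(x)-u_k(x)=-\frac{x_k+1}{2}.$$

**The identity (S) cannot be dropped.** Let $\mathcal X_i=[0,1]$. Then $\widetilde{BR}_k\equiv0$, so (S) fails while all other hypotheses hold. We have $\tilde x^*=x^*$ and $|c_t|\ge\frac12$ in every round. The equilibrium does not move, and the cost is linear.

**The conditions that $T$ be large and $\theta<1$ cannot be dropped.** Let $\mathcal X_i=[-1,1]$. Then $\widetilde{BR}_k\equiv-1$, so (S) holds. Take any $(\alpha,p)$-MAL dynamics with constants $C,T_0$, and delay it by playing $0$ for the first $N$ rounds. For $t>2\max\{N,T_0\}$ we have $t-N>t/2>T_0$, so the delayed dynamics satisfies (2) with constant $2^\alpha C$. Its constant $C_0$ is thus independent of $N$, while its first $N$ rounds cost $N/2$. For large $N$, Eq. (6) fails at $T=N$. If $\theta\ge1$, it fails at every $T\ge N$.

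## B Proofs in Section 3

### B.1 Proof of Lemma 1

Let $\tilde v$ be the gradient field of $\tilde{\mathcal G}$. Since $\Delta$ does not depend on $x_k$, the only nonzero block of $\tilde v-v$ is $v_k(x_k+\delta,x_{-k})-v_k(x)$. Hence $\tilde v-v$ is $L\|\delta\|$-Lipschitz. By (1) and Cauchy–Schwarz,
$$\langle\tilde v(x')-\tilde v(x),\,x'-x\rangle\le(-\beta+L\|\delta\|)\,\|x'-x\|^2.\qquad\square$$

### B.2 Proof of Theorem 1

Under SUSA the agents receive exactly the feedback of $\tilde{\mathcal G}$. By Lemma 1, Eq. (2) holds with $y=\tilde x^*$. Since $y$ is an NE of $\tilde{\mathcal G}$, identity (S) gives
$$y_k+\delta=BR_k(y_{-k}).\tag{9}$$

**Equilibrium shift.** Let $g(x)=\langle v_k(x),\delta\rangle$ and $z=(y_k+\delta,y_{-k})$, which lies in $\mathcal X$ by (9). At a maximizer over a convex set, the derivative toward any other feasible point is nonpositive. We use this twice.

- By (9), $y_k+\delta$ maximizes $u_k(\cdot,y_{-k})$ on $\mathcal X_k$, and $y_k$ is feasible. Hence $g(z)\ge0$.
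- By (S), $x_k^*-\delta$ maximizes $u_k(\cdot+\delta,x^*_{-k})$ on $\mathcal X_k$, and $x_k^*$ is feasible. Hence $g(x^*)\le0$.

Applying (1) to the pair $y,z$ gives
$$\beta\|\delta\|^2\le g(y)-g(z)\le g(y)-g(x^*),$$
which is (7). By the mean value theorem, there is $\xi\in[x^*,y]$ with
$$g(y)-g(x^*)=\big\langle [H_{\mathcal G}(\xi)(y-x^*)]_k,\ \delta\big\rangle\le\|H_{\mathcal G}(\xi)\|\,\|y-x^*\|\,\|\delta\|.$$
This proves (4).

**Sublinear budget.** Fix $x\in\mathcal X$, and write $b=BR_k(x_{-k})$ and $f=u_k(\cdot,x_{-k})$. By (3),
$$\tilde u_k(x)-u_k(x)=\big[f(x_k+\delta)-f(b)\big]+\big[f(b-\delta)-f(x_k)\big].$$
Each bracket has absolute value at most $\min\{1,\ L_1\|x_k+\delta-b\|\}$. By (9),
$$\|x_k+\delta-b\|=\|x_k-y_k+BR_k(y_{-k})-BR_k(x_{-k})\|\le(1+L_2)\|x-y\|.$$
This proves (8).

Let $0<s\le\min\{1,p\}$. We have $\min\{2,a\}\le2^{1-s}a^s$ for $a\ge0$. For $t>T_0$, Eq. (8), Jensen's inequality and (2) therefore give
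$$\mathbb E|c_t|\le2^{1-s}K^s\big(\mathbb E\|x^{(t)}-y\|^p\big)^{s/p}\le2^{1-s}(KC)^s\,t^{-s\alpha}.$$
Each earlier round costs at most $2$. Summing over $t$ proves (5).

Finally, we read (6) off from (5). If $\theta<1$, take $s=\min\{1,p\}$. Then $s\alpha>\theta$, so the right side of (5) is $o(T^{1-\theta})$, and (6) holds for all large $T$. If $T_0=0$ and $\alpha\le\frac12$, take $s=p/(p+1)$. Then $s\alpha=\theta$ and $1-\theta\ge\max\{1-s,\frac12\}$. By the weighted AM–GM inequality, for every $T\ge1$ the right side of (5) is at most
$$\frac{2(1-s)+sKC}{1-\theta}\,T^{1-\theta}\le(2+2KC)\,T^{1-\theta}\le C_0\,T^{1-\theta}.\qquad\square$$

### B.3 Proof of Proposition 1

Block $k$ of $\tilde v-v$ is $L\|\delta_k\|$-Lipschitz, so $\tilde v-v$ is $L\|\delta\|$-Lipschitz. The proof of Lemma 1, and hence convergence, is unchanged. The proofs of (7), (8), (5) and (6) apply to each victim separately. Summing (7) over $k\in\mathcal V$ gives
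$$\beta\|\delta\|^2\le\langle v(\tilde x^*)-v(x^*),\,\delta\rangle,$$
and the mean value theorem applied to $\langle v(\cdot),\delta\rangle$ yields (4). $\square$
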